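\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Sign-Flip Proof of the Generalized\\ Convex Gaussian Min-Max Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized convex Gaussian min-max theorem (CGMT) of Akhtiamov, Bosch, Ghane, Varma and Hassibi compares a min-max problem containing $k$ independent Gaussian matrices with one containing only Gaussian vectors. Its proof rests on Gordon's inequality, which is usually obtained by regularizing a probability and differentiating it along a path of Gaussian laws. We give a short proof of all three parts of the theorem, with the same constants, that quotes no comparison inequality and takes no derivatives. Flipping one sign in an auxiliary noise increases the min-max value in distribution, because $\bbP(A\cap B)\le\min\{\bbP(A),\bbP(B)\}$. The noise is then removed by telescoping, because covariances add. Beyond elementary probability, we use only the minimax theorem.
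\end{abstract}

\section{Introduction and Motivation}

For $\ell=1,\dots,k$, let $G_\ell\in\bbR^{n_\ell\times d}$, $g_\ell\in\bbR^d$, $h_\ell\in\bbR^{n_\ell}$ and $\gamma_\ell\in\bbR$ be independent, with independent standard normal entries. Given maps $\alpha_\ell(w)\in\bbR^d$ and $\beta_\ell(v)\in\bbR^{n_\ell}$, consider the Gaussian processes
\begin{equation}\label{eq:processes}
\begin{aligned}
L_{wv}&=\sum_{\ell=1}^k\beta_\ell(v)^TG_\ell\,\alpha_\ell(w),\\
X_{wv}&=L_{wv}+\sum_{\ell=1}^k\gamma_\ell\|\alpha_\ell(w)\|\,\|\beta_\ell(v)\|,\\
Y_{wv}&=\sum_{\ell=1}^k\Bigl[\|\beta_\ell(v)\|\,g_\ell^T\alpha_\ell(w)+\|\alpha_\ell(w)\|\,h_\ell^T\beta_\ell(v)\Bigr],
\end{aligned}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Together with a deterministic function $\psi$, they define a \emph{primary} and an \emph{auxiliary} optimization,
\begin{equation}\label{eq:values}
\Phi=\min_{w\in\calS_w}\max_{v\in\calS_v}\bigl[L_{wv}+\psi(w,v)\bigr],
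\qquad
\phi=\min_{w\in\calS_w}\max_{v\in\calS_v}\bigl[Y_{wv}+\psi(w,v)\bigr].
\end{equation}
The generalized CGMT \cite[Theorem 4]{ABGVH} transfers tail bounds and the location of minimizers from $\phi$ to $\Phi$. Its authors apply it to regression with several data sources and to Gaussian mixtures with unequal covariances.

The difficulty lies in comparing the min-max values of $X$ and $Y$. In \cite{ABGVH} this step is delegated to Gordon's inequality \cite{Gordon85}. In this paper we carry it out directly, as follows. On a finite index set there are two explicit noises $N^-$ and $N^+$, differing only in signs, such that
\[
Y+N^+\ \text{ and }\ X+N^-\ \text{ have the same law}.
\]
Turning a minus sign into a plus sign can only increase the min-max value in distribution. This compares $Y+N^-$ with $X+N^-$. If we go from $Y$ to $X$ in $m$ equal steps, the smaller noise $N^-/\sqrt m$ is enough, and each step leaves it available for the next. The noise therefore disappears as $m\to\infty$.

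Section~\ref{sec:main} states the results, and Section~\ref{sec:app} recovers Gordon's full inequality from the same argument. The whole proof of the generalized CGMT is in Appendix~\ref{app:proof}.

\section{Related works}

The case $k=1$ originates with Gordon \cite{Gordon88}. The use of convexity to obtain the second tail is due to Stojnic \cite{Stojnic} and to Thrampoulidis, Oymak and Hassibi \cite{TOH}; see also \cite{TAH}. Other versions with several matrices appear in \cite{DL} and \cite{JMS}. The short deduction of the theorem from the comparison of $X$ and $Y$ is not new. We take the covariance identity from \cite{ABGVH}. The conditioning on the signs of $\gamma_\ell$, the exchange of min and max, and the final union bound follow \cite{TOH,TAH,ABGVH}. Passing to the limit along finite nets is also standard; see, for instance, \cite[Lemma 2.3]{MW}.

Our contribution is the proof of the comparison itself. Slepian \cite{Slepian} and Gordon \cite{Gordon85} differentiate a Gaussian density with respect to its covariance. The shortest earlier proof known to us goes through Kahane's inequality \cite{Kahane}, proved by interpolation and integration by parts. This remains the route in recent accounts such as \cite[Appendix B]{CM}.

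The arguments closest to ours change one covariance at a time and reduce to two dimensions. Examples are the treatment of Slepian's inequality in \cite{DEOPSS} and the dependence orderings of normal vectors in \cite{BS,MS}. Such an argument has to keep the intermediate matrices positive semidefinite and to isolate two coordinates from the others. The auxiliary noise does both automatically. Our one-step inequality is the Fr\'echet--Hoeffding upper bound \cite{Frechet}. The telescoping is a discrete form of the usual interpolation, and the reuse of a single summand is analogous to R{\aa}dstr\"om's cancellation law for convex sets \cite{Radstrom}. We are not aware of an earlier proof that combines these ideas.

\section{Preliminaries}

\subsection{Min-max values and stochastic order}

Let $W,V$ be nonempty compact subsets of Euclidean spaces, possibly finite, and let $\psi:W\times V\to\bbR$ be continuous. For continuous $z:W\times V\to\bbR$, put
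\[
M(z)=\min_{w\in W}\max_{v\in V}\,(z+\psi)(w,v),\qquad
M_*(z)=\max_{v\in V}\min_{w\in W}\,(z+\psi)(w,v).
\]
Both functionals are nondecreasing and $1$-Lipschitz in the supremum norm, and $M_*\le M$. A \emph{row} is a set $\{w\}\times V$. When $W$ and $V$ are finite, we call $z$ an array, and $e_a$ denotes the array equal to $1$ at $a\in W\times V$ and to $0$ elsewhere.

For real random variables, we write $U\preceq U'$ if $\bbP(U\ge t)\le\bbP(U'\ge t)$ for all $t$. Equivalently, $\bbP(U'<t)\le\bbP(U<t)$ for all $t$. This relation is transitive and depends only on the two laws.

\subsection{The minimax theorem}

The following classical result is needed only for parts 2 and 3 of Theorem~\ref{thm:main}.

\begin{theorem}[Minimax theorem \cite{Sion}]\label{thm:minimax}
Let $W,V$ be nonempty compact convex subsets of Euclidean spaces. If $f(w,v)$ is continuous, convex in $w$ and concave in $v$, then $\min_W\max_Vf=\max_V\min_Wf$.
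\end{theorem}

\section{Main results}\label{sec:main}

We start with the effect of a single sign.

\begin{lemma}[Sign flip]\label{lem:flip}
Let $W,V$ be finite, let $a,b\in W\times V$ lie in different rows, and let $c\ge0$. If $\xi$ is standard normal and $Z$ is a random array independent of $\xi$, then
\[
M\bigl(Z+c\,\xi(e_a-e_b)\bigr)\preceq M\bigl(Z+c\,\xi(e_a+e_b)\bigr).
\]
\end{lemma}

Repeating this step gives the case of Gordon's comparison that we need.

\begin{lemma}[Comparison]\label{lem:compare}
Let $X,Y$ be any centered Gaussian processes with continuous paths on the compact set $W\times V$. Suppose that
\[
D(a,b):=\bbE X_aX_b-\bbE Y_aY_b
\]
is nonnegative for all $a,b$, and is zero whenever $a,b$ lie in the same row, including $a=b$. Then $M(Y)\preceq M(X)$.
\end{lemma}

Applied to the processes \eqref{eq:processes}, Lemma~\ref{lem:compare} yields the theorem.

\begin{theorem}[Generalized CGMT]\label{thm:main}
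Let $\calS_w\subset\bbR^d$ and $\calS_v\subset\bbR^{n_1+\dots+n_k}$ be nonempty compact sets. Let $\alpha_\ell:\calS_w\to\bbR^d$, $\beta_\ell:\calS_v\to\bbR^{n_\ell}$ and $\psi:\calS_w\times\calS_v\to\bbR$ be continuous, and define $\Phi,\phi$ by \eqref{eq:values}.
\begin{enumerate}
\item For every $t\in\bbR$,
\[
\bbP(\Phi<t)\le2^k\,\bbP(\phi<t).
\]
\item Suppose in addition that $\calS_w,\calS_v$ are convex, that all $\alpha_\ell,\beta_\ell$ are affine, and that $\psi$ is convex in $w$ and concave in $v$. Then, for every $c\in\bbR$ and $\eta>0$,
\[
\bbP(|\Phi-c|>\eta)\le2^k\,\bbP(|\phi-c|>\eta).
\]
\item Under the hypotheses of part 2, let $\calS$ be relatively open in $\calS_w$. Define $\Phi_{\calS^c}$ and $\phi_{\calS^c}$ by restricting $w$ in \eqref{eq:values} to $\calS^c=\calS_w\setminus\calS$. Suppose that $\epsilon,\delta>0$ and $\bar\phi,\bar\phi_{\calS^c}\in\bbR$ satisfy
\[
\bar\phi_{\calS^c}\ge\bar\phi+3\delta,\qquad
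\bbP(\phi<\bar\phi+\delta)\ge1-\epsilon,\qquad
\bbP(\phi_{\calS^c}>\bar\phi_{\calS^c}-\delta)\ge1-\epsilon.
\]
Then, with probability at least $1-2^{k+1}\epsilon$, every minimizer $w$ of the primary optimization belongs to $\calS$.
\end{enumerate}
\end{theorem}

Theorem 4 of \cite{ABGVH} is the case in which the sets are convex throughout, $\calS_v=\calS_{v_1}\times\dots\times\calS_{v_k}$, and $\beta_\ell$ depends only on $v_\ell$. The proof there is written out for $\alpha_\ell(w)=\Sigma_\ell^{1/2}w$ and $\beta_\ell(v)=v_\ell$, and uses a Lipschitz constant of $\psi$. The proof below covers the general statement.

\begin{remark}
The auxiliary optimization in \cite{ABGVH} is printed with $h_\ell^Tv_\ell$, whereas Lemma 1 of that paper has $h_\ell^T\beta_\ell(v_\ell)$, as we do. The former is a misprint. Indeed, take $k=d=n_1=1$, $\calS_v=[-1,1]$, $\alpha_1=1$, $\beta_1=0$ and $\psi=0$. It would give $\Phi=0$ and $\phi=|h_1|$, contradicting part 1 for small $t>0$. We also drop a repeated summation sign in $\phi_{\calS^c}$. Finally, part 1 is printed with the symbol $\Phi(G,\gamma)$. If this is read as $M(X)$ instead of $\Phi$, then \eqref{eq:lower} below proves it with constant $1$.
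\end{remark}

\begin{remark}
When the proof of Gordon's inequality is included, the usual route to Theorem~\ref{thm:main} has four analytic steps. One smooths the indicator of the min-max event, differentiates its expectation along an interpolation, integrates by parts, and determines the signs of the mixed second derivatives. Lemma~\ref{lem:flip} and the identity in law \eqref{eq:law} replace all four. The four quantitative net estimates of \cite[Lemma 2]{ABGVH}, and the Gaussian concentration used in them, are not needed either.
\end{remark}

\begin{remark}
A reader who prefers to quote classical results can get part 1 with no covariance computation at all. The classical Gaussian min-max theorem \cite{Gordon88,TOH} is part 1 for $k=1$ with $\alpha_1,\beta_1$ the identity maps. Replace $\alpha_\ell(w)$ by $(\alpha_\ell(w),w/m)$ and $\beta_\ell(v)$ by $(\beta_\ell(v),v/m)$, and pad $G_\ell,g_\ell,h_\ell$ with independent standard normal entries. The new maps are homeomorphisms onto their images. Conditionally on the other blocks, everything outside block $\ell$ is therefore a continuous function on the product of these images, and can serve as $\psi$. The classical theorem then replaces the $\ell$th summand of $L$ by that of $Y$, at the cost of a factor $2$. Do this for $\ell=1,\dots,k$ and let $m\to\infty$, using Lemma~\ref{lem:limit}. Our proof does not use this reduction.
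\end{remark}

\section{Applications}\label{sec:app}

Flipping signs within a row as well gives all of Gordon's inequality. The few extra lines are in Appendix~\ref{app:gordon}.

\begin{corollary}[Gordon's inequality \cite{Gordon85}]\label{cor:gordon}
Let $X,Y$ be centered Gaussian arrays on a finite set $W\times V$, and put $D(a,b)=\bbE X_aX_b-\bbE Y_aY_b$. Suppose that $D(a,a)=0$ for all $a$, that $D\le0$ within each row, and that $D\ge0$ between different rows. Then, for all real numbers $t_{wv}$,
\[
\bbP\Bigl(\bigcap_{w}\bigcup_{v}\{X_{wv}\ge t_{wv}\}\Bigr)\ge
\bbP\Bigl(\bigcap_{w}\bigcup_{v}\{Y_{wv}\ge t_{wv}\}\Bigr).
\]
\end{corollary}

\section{Conclusion and future work}

The generalized CGMT follows from an inequality for two half-lines, the additivity of Gaussian covariances, and the minimax theorem. Lemma~\ref{lem:flip} uses only the symmetry of $\xi$, and Gaussianity enters the comparison only through \eqref{eq:law}. It would be interesting to find useful pairs of other infinitely divisible processes that satisfy an identity of this kind.

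\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We first record that tail comparisons pass to limits.

\begin{lemma}\label{lem:limit}
Let $U_m\to U$ and $U'_m\to U'$ almost surely, and let $C>0$. If $\bbP(U'_m<t)\le C\,\bbP(U_m<t)$ for all $m$ and $t$, then $\bbP(U'<t)\le C\,\bbP(U<t)$ for all $t$. In particular, almost sure limits preserve $\preceq$.
\end{lemma}

\begin{proof}
For $s<t$, Fatou's lemma gives
\[
\bbP(U'<s)\le\liminf_m\bbP(U'_m<s)\le C\limsup_m\bbP(U_m<s)\le C\,\bbP(U<t).
\]
Let $s\uparrow t$.
\end{proof}

Next we deduce the theorem from Lemma~\ref{lem:compare}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $W=\calS_w$, $V=\calS_v$ and the processes \eqref{eq:processes}, so that $\Phi=M(L)$ and $\phi=M(Y)$. Write $\alpha_\ell,\beta_\ell$ for the values of the maps at $a=(w,v)$, and $\alpha'_\ell,\beta'_\ell$ for their values at $b=(w',v')$. By independence,
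\begin{align*}
\bbE X_aX_b&=\sum_\ell\Bigl[(\alpha_\ell^T\alpha'_\ell)(\beta_\ell^T\beta'_\ell)+\|\alpha_\ell\|\|\alpha'_\ell\|\|\beta_\ell\|\|\beta'_\ell\|\Bigr],\\
\bbE Y_aY_b&=\sum_\ell\Bigl[(\alpha_\ell^T\alpha'_\ell)\|\beta_\ell\|\|\beta'_\ell\|+\|\alpha_\ell\|\|\alpha'_\ell\|(\beta_\ell^T\beta'_\ell)\Bigr].
\end{align*}
Hence
\[
D(a,b)=\sum_\ell\bigl(\|\alpha_\ell\|\|\alpha'_\ell\|-\alpha_\ell^T\alpha'_\ell\bigr)\bigl(\|\beta_\ell\|\|\beta'_\ell\|-\beta_\ell^T\beta'_\ell\bigr).
\]
This is nonnegative by Cauchy--Schwarz, and it vanishes if $w=w'$ or $v=v'$.

\textbf{1.} The event that all $\gamma_\ell\le0$ has probability $2^{-k}$ and is independent of $\Phi$. On this event $M(X)\le\Phi$. By Lemma~\ref{lem:compare},
\begin{equation}\label{eq:lower}
2^{-k}\,\bbP(\Phi<t)\le\bbP(M(X)<t)\le\bbP(\phi<t).
\end{equation}

\textbf{2.} Lemma~\ref{lem:compare} also applies to $-X,-Y,-\psi$ with the roles of $w$ and $v$ exchanged. It gives $-M_*(Y)\preceq-M_*(X)$. Since $L+\psi$ is convex-concave, Theorem~\ref{thm:minimax} gives $\Phi=M_*(L)$. Thus $\Phi\le M_*(X)$ when all $\gamma_\ell\ge0$, and
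\begin{equation}\label{eq:upper}
2^{-k}\,\bbP(\Phi>t)\le\bbP(M_*(X)>t)\le\bbP(M_*(Y)>t)\le\bbP(\phi>t).
\end{equation}
Add \eqref{eq:lower} at $t=c-\eta$ to \eqref{eq:upper} at $t=c+\eta$.

\textbf{3.} We may assume that $\calS^c$ is nonempty. By \eqref{eq:upper}, and by part 1 applied to the compact set $\calS^c$,
\[
\bbP(\Phi>\bar\phi+\delta)\le2^k\epsilon,\qquad
\bbP(\Phi_{\calS^c}<\bar\phi_{\calS^c}-\delta)\le2^k\epsilon.
\]
Outside these two events, $\Phi\le\bar\phi+\delta<\bar\phi_{\calS^c}-\delta\le\Phi_{\calS^c}$, so no minimizer lies in $\calS^c$.
\end{proof}

It remains to prove the two lemmas of Section~\ref{sec:main}.

\begin{proof}[Proof of Lemma \ref{lem:flip}]
Fix $t$ and condition on $Z=z$. Call a row of an array \emph{good} if, after $\psi$ is added, one of its entries is at least $t$. Then $M\ge t$ exactly when every row is good. We may assume that all rows of $z$ other than those of $a$ and $b$ are good, since otherwise both probabilities to be compared are zero. Let
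\[
A=\{x\in\bbR:\text{the row of $a$ in $z+cx\,e_a$ is good}\},
\]
and define $B$ in the same way with $b$ in place of $a$. Each of $A,B$ is an upper half-line, possibly empty or all of $\bbR$, so one contains the other. Since $-\xi$ has the law of $\xi$,
\[
\bbP(\xi\in A,\ -\xi\in B)\le\min\{\bbP(\xi\in A),\bbP(\xi\in B)\}=\bbP(\xi\in A,\ \xi\in B).
\]
The two ends are the probabilities that $M\ge t$ with the minus sign and with the plus sign, respectively.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Suppose first that $W,V$ are finite. We may take $X$ and $Y$ independent. List each pair of points in different rows once, as $(a,b)$. With new independent standard normal variables $\xi_{ab}$, set
\[
N^\pm=\sum_{(a,b)}\sqrt{D(a,b)/2}\;\xi_{ab}\,(e_a\pm e_b).
\]
Since $D$ vanishes within rows,
\begin{equation}\label{eq:cov}
\Cov N^+-\Cov N^-=\sum_{(a,b)}D(a,b)\,(e_ae_b^T+e_be_a^T)=\Cov X-\Cov Y.
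\end{equation}

Fix an integer $m\ge1$ and put $Z_r=\sqrt{1-r/m}\,Y+\sqrt{r/m}\,X$ for $r=0,\dots,m$. Flip the signs in $N^-$ one at a time. Lemma~\ref{lem:flip} applies to each flip, with all the other summands included in $Z$. Therefore
\begin{equation}\label{eq:flips}
M\bigl(Z_r+N^-/\sqrt m\bigr)\preceq M\bigl(Z_r+N^+/\sqrt m\bigr).
\end{equation}
For $r<m$ we have $\Cov Z_{r+1}-\Cov Z_r=(\Cov X-\Cov Y)/m$. Centered Gaussian vectors with the same covariance have the same law, so \eqref{eq:cov} gives
\begin{equation}\label{eq:law}
Z_r+N^+/\sqrt m\ \overset{d}{=}\ Z_{r+1}+N^-/\sqrt m.
\end{equation}
Chaining \eqref{eq:flips} and \eqref{eq:law} for $r=0,\dots,m-1$, we obtain
\[
M\bigl(Y+N^-/\sqrt m\bigr)\preceq M\bigl(X+N^-/\sqrt m\bigr).
\]
The array $N^-$ does not depend on $m$. Letting $m\to\infty$ and using Lemma~\ref{lem:limit} gives $M(Y)\preceq M(X)$.

For compact $W,V$, choose finite $1/m$-nets $W_m\subset W$ and $V_m\subset V$, with nearest-point maps $p_m$ and $q_m$. For continuous $f$, the min-max of $f$ over $W_m\times V_m$ equals that of $f(p_m(w),q_m(v))$ over $W\times V$. The latter function tends to $f$ uniformly. Hence the min-max values of $X+\psi$ and $Y+\psi$ over the nets converge pathwise to $M(X)$ and $M(Y)$. The finite case and Lemma~\ref{lem:limit} finish the proof.
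\end{proof}

\section{Proof of Corollary \ref{cor:gordon}}\label{app:gordon}

For distinct $a,b$ in the same row, Lemma~\ref{lem:flip} holds with the order reversed. To see this, condition on $Z=z$ as before. We may assume that the other rows are good and that the remaining entries of $z+\psi$ in the common row are below $t$, since otherwise the two probabilities agree. The set $A=\{x:z_a+\psi(a)+cx\ge t\}$ and its analogue $B$ for $b$ are nested, so
\[
\bbP(\xi\in A\text{ or }\xi\in B)=\max\{\bbP(\xi\in A),\bbP(\xi\in B)\}\le\bbP(\xi\in A\text{ or }-\xi\in B).
\]
For each such pair, add the term $\sqrt{-D(a,b)/2}\;\xi_{ab}(e_a\mp e_b)$ to $N^\pm$, with a new independent $\xi_{ab}$. Then \eqref{eq:cov}, now summed over all pairs, and \eqref{eq:flips} still hold. The same telescoping gives $M(Y)\preceq M(X)$. Take $\psi(w,v)=-t_{wv}$ and $t=0$. \hfill$\square$

\end{document}
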